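# HOW MUCH CORRELATION BETWEEN ARRAYS CAN THE TWO-WAY SEMILINEAR MODEL TOLERATE?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The two-way semilinear model normalizes $n$ microarrays and estimates $J$ gene effects from the same data. Huang and Zhang (2005) showed, under regularity conditions, that this self calibration is asymptotically free when the spot intensities of different arrays are pairwise independent. We determine how far independence can be relaxed in a direct comparison experiment with normal errors, Hölder normalization curves of smoothness at least one, and Gaussian intensities with known correlation $r$ between arrays. If $J\to\infty$ and $N=(n-1)J(1-r)\to\infty$, the minimax mean squared error per gene is

$$(1+o(1))\,\sigma^2\Big\{\frac1n+\frac{\log\log\min(N,J)}{N}\Big\}+\exp\Big\{-(1+o(1))\Big(\sqrt{\log J}+2\sqrt{\tfrac{1-r}{r}\log n}\Big)^2\Big\}.$$

If $N$ is bounded, uniform consistency is impossible. For fixed $r$, the oracle risk $\sigma^2/n$ is attainable along every sequence $(n,J)\to(\infty,\infty)$ if and only if $r<4/5$. We also find the minimax rate of normalization and, under growth restrictions on $n$, the exact correlation thresholds for oracle normal and chi-square inference.

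*Key words and phrases:* Correlated covariates, Hermite polynomials, microarray, minimax lower bound, normalization, semiparametric statistics.

## 1. Introduction

Log-ratios measured on a two-color microarray carry a bias that depends on spot intensity and changes from slide to slide. The two-way semilinear model (TW-SLM) of Huang and Zhang (2005) describes this bias by one unknown curve per array and leaves the gene effects unrestricted. No control genes are used, so the experiment has to calibrate itself.

Huang and Zhang proved that self calibration can cost nothing to first order as $(n,J)\to(\infty,\infty)$. They obtained normal pivots for single genes, chi-square pivots for all genes jointly, and the optimal nonparametric rate for the curves. The results that match an oracle who knows the curves rest on their Condition A, under which the intensity vectors of different arrays are pairwise independent. However, intensity largely reflects the abundance of a gene and tends to repeat across arrays. If it repeats exactly, a common trend in the curves cannot be distinguished from the gene effects. The theory must therefore stop somewhere between independence and exact repetition.

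Several authors have studied the model further. Huang, Wang and Zhang (2005) allowed a fixed number of arrays. Fan, Peng and Huang (2005) bounded the error of profile least squares from above in nondegenerate designs. For additive models with Gaussian covariates, Guo and Zhang (2019) showed that invertibility is governed by the smallest eigenvalue of the correlation matrix.

The closest work is Jiang, Fan and Fan (2010). They documented very high correlation in real arrays, observed that backfitting can then fail, and proposed to estimate the derivative of a curve and integrate it. For fixed $n$ and between-array differences of size $b=O(J^{-1/4})$, they proved pointwise asymptotic normality at rate $\sqrt J\,b$. The integration idea and the effective sample size $Jb^2$ are theirs. We know of no corresponding minimax lower bound, and of no theory for highly correlated intensities with growing $n$.

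We consider equicorrelated Gaussian intensities and give lower bounds for all procedures, together with estimators that attain them. The risk formula in the abstract places no restriction on the relative growth of $n$ and $J$. With curves of smoothness $\gamma\ge1$, we obtain the following thresholds.

| Property | Attainable if and only if | Range |
|---|---|---|
| Oracle risk along all $(n,J)\to(\infty,\infty)$ | $r<4/5$ | $r$ fixed |
| Oracle risk | $J(1-r)/\log\log n\to\infty$ | $n\to\infty$, $n\log\log J=o(J)$ |
| Oracle single-gene pivots | $J(1-r)\to\infty$ | $n=o(J)$ |
| Oracle chi-square pivot | $\sqrt J(1-r)/\log\log J\to\infty$ | $n\log\log J=o(\sqrt J)$ |
| Normalization at rate $J^{-2\gamma/(2\gamma+1)}$ | $n(1-r)\gtrsim J^{-1/(2\gamma+1)}\log\log J$ | all $n\ge2$ |

Two obstructions produce these thresholds. First, the $k$th Hermite component of a trend shared by all arrays can be learned only with variance about $\sigma^2/(kN)$. Logarithmically many components fit in a smoothness class, which gives the iterated logarithm. Second, the brightest gene may never overlap any other gene in intensity, and then nothing calibrates it. Its $n$ spots and those of its neighbor each spread over about $\sqrt{2(1-r)\log n}$ on either side. For fixed large $J$, a gap of twice this length has probability roughly $n^{-4(1-r)/r}$, which crosses $1/n$ at $r=4/5$.

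## 2. The Two-Way Semilinear Model with Correlated Arrays

In the direct comparison design, the log-ratio $y_{ij}$ and log-intensity $x_{ij}$ of gene $j$ on array $i$ satisfy

$$y_{ij}=f_i(x_{ij})+\beta_j+\varepsilon_{ij},\qquad i\le n,\ j\le J,\qquad \sum_j\beta_j=0. \tag{2.1}$$

The errors are i.i.d. $N(0,\sigma^2)$ and independent of $X=(x_{ij})$. We take

$$x_{ij}=\sqrt r\,\mu_j+\sqrt{1-r}\,\xi_{ij},\qquad 0\le r<1, \tag{2.2}$$

with unobserved i.i.d. standard normal $\mu_j$ and $\xi_{ij}$. The genes are exchangeable for every $r$, and $r=0$ gives the independence required in Condition A.

The curves belong to a Hölder ball $\mathcal F$ on $\mathbb R$ of order $\gamma\ge1$. That is, with $l_0=\lceil\gamma\rceil-1$, the derivatives of orders $0,\dots,l_0$ are bounded by $M$, and $|f^{(l_0)}(x)-f^{(l_0)}(y)|\le M|x-y|^{\gamma-l_0}$. In particular the curves are $M$-Lipschitz.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $\|h\|_\phi^2=\int h^2\phi$. The minimax risks are

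$$R_\beta=\inf_{\widehat{\boldsymbol\beta}}\sup\frac1JE\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|^2,\qquad R_f=\inf_{\widehat{\boldsymbol f}}\sup\frac1n\sum_iE\|\widehat f_i-f_i\|_\phi^2 .$$

An unlabeled supremum or infimum runs over all $\boldsymbol\beta$ in (2.1) and $\boldsymbol f\in\mathcal F^n$. Define

$$\tau^2=(1-r)\frac{n-1}n,\quad s^2=1-\tau^2,\quad N=nJ\tau^2,\quad N_*=\min(N,J),\quad L=\log\log N_*,$$

$$\rho=\sqrt{(1-r)/r},\qquad H(a)=\big(\sqrt{\log J}+2a\sqrt{\log n}\big)^2,$$

with $H(\rho)=\infty$ if $r=0$.

Unless stated otherwise, limits are along an arbitrary sequence $(n,J,r)$ with $n\ge2$ and $J\to\infty$. The numbers $\sigma,\gamma,M$ are fixed, and the positive constants $c,C$ depend only on them. Estimators may use $r$, $\gamma$ and $M$.

## 3. Estimation in the TW-SLM with Correlated Arrays

Let a bar with subscript $j$ denote an average over arrays, and put

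$$t_j=\bar x_j/s,\qquad u_{ij}=x_{ij}-\bar x_j,\qquad w_{ij}=y_{ij}-\bar y_j .$$

The $t_j$ are i.i.d. $N(0,1)$ and independent of the $u_{ij}$. Within a gene, the $u_{ij}$ are $N(0,\tau^2)$ with correlation $-1/(n-1)$.

Write $\mathcal T_ah(x)=Eh(ax+\sqrt{1-a^2}Z)$, where $Z\sim N(0,1)$. Define

$$g_i=\mathcal T_sf_i,\qquad g=\frac1n\sum_ig_i,\qquad c_f=\int g\phi,\qquad g_0=g-c_f .$$

Then $g_i(t_j)=E[f_i(x_{ij})\mid t_j]$, and the bias in $\bar y_j$ is

$$\theta_j=\frac1n\sum_if_i(x_{ij})=g(t_j)+\eta_j,\qquad E[\eta_j\mid t_j]=0 .$$

Let $\Pi$ be the centering projection in $\mathbb R^J$. Our estimators have the form $\widehat{\boldsymbol\beta}=\Pi\bar{\boldsymbol y}-\widehat{\boldsymbol\theta}$, where $\widehat{\boldsymbol\theta}$ depends only on $X$ and $(w_{ij})$. Hence

$$\widehat{\boldsymbol\beta}-\boldsymbol\beta=\Pi\bar{\boldsymbol\varepsilon}+(\Pi\boldsymbol\theta-\widehat{\boldsymbol\theta}), \tag{3.1}$$

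and the two terms are independent. The first is the error of the oracle.

**Step 1: The common trend.** Like Jiang, Fan and Fan (2010), we integrate slopes. Ours are exactly unbiased and are not smoothed. Split the genes into a fixed set $I_0$ of size $\lceil\sqrt J\rceil$ and its complement $I_1$. Estimate $\Delta_i=g_i-g$ by $\widehat\Delta_i(t)$, the truncation to $[-2M,2M]$ of

$$\frac{\sum_{k\in I_0}w_{ik}1\{|t_k-t|\le J^{-1/8}\}}{|I_0|\,P\{|Z-t|\le J^{-1/8}\}} .$$

Let $t^*=\sqrt{2\log N_*}$. For $k\in I_1$ and $|t|\le t^*$, set

$$S_k=\frac s{n\tau^2}\sum_iu_{ik}\{w_{ik}-\widehat\Delta_i(t_k)\},\qquad G(t)=\frac{\operatorname{sgn}t}{|I_1|}\sum_{k\in I_1}\frac{S_k}{\phi(t_k)}1\{t_k\text{ lies between }0\text{ and }t\}.$$

Put $G(t)=0$ for $|t|>t^*$, and $\widehat g=G-\int G\phi$.

**Step 2: The curves.** The regression of $w_{ij}$ on $x_{ij}$ is

$$F_i=\Big(1-\frac1n\Big)f_i-\frac1n\sum_{l\ne i}\mathcal T_rf_l .$$

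For each integer $l$, let $\pi_l=\Phi(l+1)-\Phi(l)$ and cut $[l,l+1)$ into $K_l=\lfloor(J\pi_l)^{1/(2\gamma+1)}\rfloor$ equal cells. Consider the piecewise polynomials of degree at most $l_0$ on these cells that vanish where $K_l=0$. Let $\{b_m\}$ be an $L_2(\phi)$-orthonormal basis of this space, and put

$$\widehat F_i=\sum_m\Big\{\frac1J\sum_jw_{ij}b_m(x_{ij})\Big\}b_m .$$

The linear operator $\mathcal A\boldsymbol f=(F_i+\mathcal T_sg)_{i\le n}$ is shown to be invertible in the Appendix. With $\bar y$ the grand mean, define

$$\widetilde{\boldsymbol f}=\mathcal A^{-1}(\widehat F_i+\mathcal T_s\widehat g)_{i\le n},\qquad \widehat f_i=\widetilde f_i+\bar y .$$

**Step 3: The slope estimator.** Let the superscript $(j)$ indicate that Steps 1 and 2 are carried out without gene $j$. Set

$$\widehat\eta_j=\frac1n\sum_i\big\{\widetilde f_i^{(j)}(x_{ij})-\mathcal T_s\widetilde f_i^{(j)}(t_j)\big\},\qquad \widehat\theta_j^S=\widehat g^{(j)}(t_j)+\widehat\eta_j .$$

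**Step 4: The chain estimator.** For very large $n$, we instead compare neighboring genes where their intensities overlap. Overlap weights of this kind are familiar from free energy calculations (Bennett (1976)) and from matching (Li and Greene (2013)).

Relabel the genes so that $t_1<\dots<t_J$, and let $d_k=t_{k+1}-t_k$. Let $p_k$ be the $N(st_k,\tau^2)$ density, and let $q_k$ be the density proportional to $\min(p_k,p_{k+1})$. We estimate $g(t_{k+1})-g(t_k)$ by

$$D_k=\frac1n\sum_i\Big\{w_{ik}\frac{q_k}{p_k}(x_{ik})-w_{i,k+1}\frac{q_k}{p_{k+1}}(x_{i,k+1})\Big\}.$$

With $j_0=\lceil J/2\rceil$, put $W_j=\sum_{k=j_0}^{j-1}D_k$ for $j\ge j_0$ and $W_j=-\sum_{k=j}^{j_0-1}D_k$ for $j<j_0$. We call the indices $k$ in this sum the *path* of $j$. Fix $0<\delta<1/16$, and let

$$\kappa=\tau/s,\qquad \lambda=\kappa\sqrt{8(1-\delta)\log n}.$$

Reset $W_j$ to zero if its path contains a $k$ with $d_k>\lambda$, or if $|t_j-t_{j_0}|>n\kappa$. Finally, set $\widehat{\boldsymbol\theta}{}^C=\Pi(\boldsymbol W+\widehat{\boldsymbol\eta})$.

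## 4. Minimax Theory and Limits of Oracle Inference

All proofs are in the Appendix.

### 4.1. The minimax risk for gene effects

**Theorem 1.** *If $N=O(1)$, then $\liminf R_\beta>0$. If $N\to\infty$, then for every $\delta\in(0,1)$, eventually*

$$(1-\delta)\sigma^2\Big(\frac1n+\frac LN\Big)+e^{-(1+\delta)H(\rho)}\le R_\beta\le(1+\delta)\sigma^2\Big(\frac1n+\frac LN\Big)+e^{-(1-\delta)H(\rho)}. \tag{4.1}$$

Neither $\gamma$ nor $M$ appears in (4.1). No finite amount of extra smoothness reduces the constant in the second term or the exponent in the third.

**Corollary 1.** *Let $r$ be fixed. Then $nR_\beta\to\sigma^2$ along every sequence $(n,J)\to(\infty,\infty)$ if and only if $r<4/5$. Suppose $r>4/5$ and $\log n/\log J\to p\in(0,\infty)$. If $p<(1-2\rho)^{-2}$, then $nR_\beta\to\sigma^2$. If $p>(1-2\rho)^{-2}$, then*

$$R_\beta=n^{-(2\rho+p^{-1/2})^2+o(1)},$$

*which exceeds the oracle risk by a power of $n$.*

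**Corollary 2.** *Suppose $n\log\log J=o(J)$. If $N\to\infty$, then $R_\beta\sim\sigma^2(1/n+L/N)$. If $n\to\infty$, then $nR_\beta\to\sigma^2$ if and only if $J(1-r)/\log\log n\to\infty$.*

The factor $L$ enters our upper bound through the integral of $\bar\Phi/\phi$. The same integral gives the iterated logarithm in the expected squared Wasserstein distance between a normal sample and its population (Bobkov and Ledoux (2019), Berthet and Fort (2020)).

### 4.2. Pivotal quantities

We ask whether some estimator satisfies

$$\sup\,\max_j\,\sup_t\Big|P\big\{\sqrt n(\widehat\beta_j-\beta_j)/\sigma\le t\big\}-\Phi(t)\Big|\to0, \tag{4.2}$$

or

$$\sup\,\sup_t\Big|P\big\{n\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|^2/\sigma^2\le t\big\}-P\{\chi^2_{J-1}\le t\}\Big|\to0. \tag{4.3}$$

These are uniform versions of (4.10) and (4.4) of Huang and Zhang (2005), with $n$ and $\sigma$ replacing their $\widehat\Sigma_{J,n}$ and $\widehat\sigma$. The replacement is immaterial when the bases have size $o(\sqrt J)$ and $\widehat\sigma/\sigma=1+o_P(J^{-1/2})$, as for the chi-square statement in their Corollary 2.

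**Theorem 2.** (i) *If some estimator satisfies (4.2), then $J(1-r)\to\infty$. Under this condition and $n=o(J)$, the slope estimator satisfies (4.2).*

(ii) *If some estimator satisfies (4.3), then $\sqrt J(1-r)/\log\log J\to\infty$. Under this condition and $n\log\log J=o(\sqrt J)$, the slope estimator satisfies (4.3).*

### 4.3. The normalization error

Put $\mathcal E=J^{-2\gamma/(2\gamma+1)}+L/N$.

**Theorem 3.** *If $N=O(1)$, then $\liminf R_f>0$. If $N\to\infty$, then eventually $c\,\mathcal E\le R_f\le C\mathcal E$. Consequently $R_f=O(J^{-2\gamma/(2\gamma+1)})$ if and only if*

$$\liminf\frac{n(1-r)J^{1/(2\gamma+1)}}{\log\log J}>0 .$$

Thus additional arrays compensate for correlation in normalization. They cannot do so in Theorem 2, because the oracle also improves with $n$.

### 4.4. Upper and lower inequalities

Theorems 1–3 follow from the next two results.

**Theorem 4.** *Suppose $N\to\infty$. The following hold uniformly in $\boldsymbol\beta$, $\boldsymbol f$ and $j$.*

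(i) *We have $(\widehat g^{(j)}-g_0)(t_j)=O_P(N_*^{-1/2})$ and, eventually,*

$$E\big\{(\widehat g^{(j)}-g_0)(t_j)\big\}^2\le\frac{\sigma^2L+C}N+\frac{CL}J, \tag{4.4}$$

$$\frac1n\sum_iE\|\widehat f_i-f_i\|_\phi^2\le C\mathcal E,\qquad E(\widehat\eta_j-\eta_j)^2\le\frac{C\mathcal E}n. \tag{4.5}$$

(ii) *If $n\to\infty$ and $\tau^2\log n\ge1$, then with the $\delta$ of Step 4,*

$$\frac1JE\|\Pi\boldsymbol\theta-\widehat{\boldsymbol\theta}{}^C\|^2\le o(1/n)+e^{-(1-4\delta)H(\kappa)}. \tag{4.6}$$

**Theorem 5.** (i) *Suppose $N\to\infty$ and $(1-r)\log J\le1$. For all estimators, every $\delta\in(0,1)$ and every real sequence $z_J$,*

$$\inf P\big\{n\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|^2/\sigma^2\le z_J\big\}\le P\big\{\chi^2_{J-1}\le z_J-(1-\delta)L/\tau^2\big\}+o(1), \tag{4.7}$$

$$\inf P\Big\{\frac1n\sum_i\|\widehat f_i-f_i\|_\phi^2\le(1-\delta)\sigma^2L/N\Big\}\to0. \tag{4.8}$$

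(ii) *If $J(1-r)=O(1)$, no estimator satisfies (4.2) or (4.3). If $N=O(1)$, both $R_\beta$ and $R_f$ are bounded away from zero.*

(iii) *Let $r\ge4/5$. If $n\ge J\ge3$, then $R_\beta\ge c\,\bar\Phi(\sqrt{2H(\rho)}+1)$. If $J\ge2$ is fixed and $n\to\infty$, then $R_\beta\ge n^{-1+1/J+o(1)}$.*

## 5. Concluding Remarks

When genes greatly outnumber arrays, the independence in Condition A is far from necessary in model (2.2). Oracle single-gene inference remains possible until $1-r$ reaches the order $1/J$. Oracle joint inference fails much earlier, at the order $J^{-1/2}\log\log J$. The constant $4/5$ concerns mean squared error when arrays outnumber genes, and it is caused by rare designs. It limits any oracle risk theorem that leaves the growth of $(n,J)$ unrestricted.

Our lower bounds apply to every larger model that contains (2.1)–(2.2). Our upper bounds use the known Gaussian law of the intensities, and we have not shown that semiparametric least squares attains them. The last term of (4.1) is determined only up to a factor $1+o(1)$ in the exponent. We have not treated smoothness below one or general slide covariates.

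## Appendix. Proofs

We use three standard facts.

1. The orthonormal Hermite polynomials satisfy $\mathcal T_ah_k=a^kh_k$ and $h_k'=\sqrt k\,h_{k-1}$. Also $|h_k(x)|\le(|x|+\sqrt k)^k$, because $\sqrt{k!}\,h_k(x)=E(x+\mathrm iZ)^k$.

2. Let $V$ be a centered normal vector and $\mathcal C$ a closed symmetric convex set. Then $P\{V+a\in\mathcal C\}\le P\{V\in\mathcal C\}$, and the right side cannot increase when the covariance of $V$ increases (Anderson (1955)).

3. Square integrable functions of two jointly normal variables with correlation $a$ have correlation at most $|a|$ in absolute value (Gebelein (1941)). Therefore, for any square integrable $\varphi_i$,

$$\operatorname{Var}\Big\{\sum_i\varphi_i(x_{ij})\,\Big|\,t_j\Big\}\le2\sum_i\operatorname{Var}\{\varphi_i(x_{ij})\mid t_j\}. \tag{A.1}$$

When a proof distinguishes cases, we pass to subsequences on which one case holds throughout.

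**Proof of Theorem 4 (i).** Deleting one gene affects none of the bounds on $\widehat g$ and $\widetilde{\boldsymbol f}$ below, so we omit the superscript $(j)$ in deriving them.

*The pilot estimator.* The function $\Delta_i(t)=E[w_{ik}\mid t_k=t]$ is bounded by $2M$ and is $2M$-Lipschitz. Also $E[w_{ik}^2\mid X]\le4M^2+\sigma^2$ and $P\{|Z-t|\le J^{-1/8}\}\ge J^{-1/8}\phi(t)$. Before truncation, the pilot thus has bias at most $2MJ^{-1/8}$ and variance at most $CJ^{-3/8}/\phi(t)$. It follows that

$$E\{\widehat\Delta_i(t)-\Delta_i(t)\}^2\le CJ^{-1/8}+C\,1\{t^2>\tfrac12\log J\}.$$

*The slopes.* Since $\sum_iu_{ik}=0$,

$$S_k=\frac s{n\tau^2}\sum_iu_{ik}\Big[\varepsilon_{ik}+\{f_i(x_{ik})-g_i(t_k)\}+(\Delta_i-\widehat\Delta_i)(t_k)\Big].$$

Condition on $t_k$ and on the genes in $I_0$, and consider the three resulting sums.

- The first is centered, is uncorrelated with the others, and has variance at most $\sigma^2/(n\tau^2)$.
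- The second has mean $g'(t_k)$ by Gaussian integration by parts. Its second moment is at most $C$, because $|f_i(x_{ik})-g_i(t_k)|\le M(|u_{ik}|+\tau)$.
- The third is centered. By (A.1) its variance is at most $2n^{-2}\tau^{-2}\sum_i(\Delta_i-\widehat\Delta_i)^2(t_k)$.

Hence

$$E[S_k^2\mid t_k=t]\le V(t):=\frac{\sigma^2+CJ^{-1/8}+C\,1\{t^2>\frac12\log J\}}{n\tau^2}+C .$$

Given the genes in $I_0$, $G(t)$ is an average of i.i.d. variables with mean $g(t)-g(0)$ when $|t|\le t^*$. Therefore

$$E\{G(t)-g(t)+g(0)\}^2\le\frac1{|I_1|}\int_0^{|t|}\frac{V(v)}{\phi(v)}\,dv,\qquad |t|\le t^*. \tag{A.2}$$

Centering is a contraction in $L_2(\phi)$, so

$$E\|\widehat g-g_0\|_\phi^2\le\frac2{|I_1|}\int_0^{t^*}V(v)\frac{\bar\Phi(v)}{\phi(v)}\,dv+8M^2\bar\Phi(t^*).$$

Now $\bar\Phi(v)/\phi(v)\le\min(2,1/v)$ for $v>0$. Thus $2\int_0^{t^*}\bar\Phi/\phi\le L+C$, and the range $v^2>\frac12\log J$ contributes at most $2\log2$ to this quantity. Since $\bar\Phi(t^*)\le1/N_*$ and $|I_1|=J-O(\sqrt J)$, the last display is bounded by the right side of (4.4). As $t_j$ is independent of $\widehat g^{(j)}$, (4.4) follows.

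Next,

$$\int G\phi=\frac1{|I_1|}\sum_{k\in I_1}S_k\operatorname{sgn}(t_k)\frac{\{\bar\Phi(|t_k|)-\bar\Phi(t^*)\}_+}{\phi(t_k)}$$

has variance $O(1/N_*)$ and mean $c_f-g(0)+O(1/N_*)$. Together with (A.2) and $t_j=O_P(1)$, this proves the $O_P(N_*^{-1/2})$ statement.

*The curves.* The operator $\mathcal T_r$ maps $\mathcal F$ into itself, so $F_i/2\in\mathcal F$. By Taylor's theorem, $[l,l+1)$ contributes at most $C\pi_l(K_l+1)^{-2\gamma}$ to the squared bias of $\widehat F_i$. It contributes at most $CK_l/J$ to the variance. Since $\sum_l\pi_l^{1/(2\gamma+1)}<\infty$,

$$E\|\widehat F_i-F_i\|_\phi^2\le CJ^{-2\gamma/(2\gamma+1)} .$$

On the vector of $k$th Hermite coefficients of $(f_1,\dots,f_n)$, the operator $\mathcal A$ acts by the matrix

$$\Big(1-\frac{1-r^k}n\Big)I_n+(s^{2k}-r^k)\frac{\mathbf 1\mathbf 1^\top}n .$$

This matrix is at least $I_n/2$, because $s^2\ge r$. Hence $\|\mathcal A^{-1}\|\le2$. Moreover, $\mathcal A$ maps $(f_i-c_f)_i$ to $(F_i+\mathcal T_sg_0)_i$, and $\mathcal T_s$ is a contraction. Therefore

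$$\frac1n\sum_iE\|\widetilde f_i-f_i+c_f\|_\phi^2\le C\mathcal E .$$

As $E(\bar y-c_f)^2\le C/J$, the first part of (4.5) follows. For the second part, condition on the other genes and apply (A.1) with $\varphi_i=\widetilde f_i^{(j)}-f_i+c_f$. ∎

Part (ii) requires a bound on normal spacings.

**Lemma 1.** *For the ordered standard normal sample $t_1<\dots<t_J$, let*

$$Q(d)=\frac1JE\sum_{k<J}\min(k,J-k)\,d_k^2\,1\{d_k\ge d\}.$$

*Put $b=\sqrt{2\log J}$ and fix $\delta\in(0,1)$. For all large $J$, $Q(d)\le\exp\{-(1-\delta)(b+d)^2/2\}$ for every $d\ge0$.*

**Proof.** Let $k\ge J/2$. Given $t_k$, the $J-k$ larger points are a sample from the normal tail beyond $t_k$. The normal hazard rate is increasing, so $d_k$ is stochastically smaller than an exponential variable with rate $(J-k)\phi(t_k)/\bar\Phi(t_k)$. Thus

$$Ed_k^2\le\frac2{(J-k)^2}E\Big\{\frac{\bar\Phi(t_{j_0})}{\phi(t_{j_0})}\Big\}^2\le\frac C{(J-k)^2}.$$

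The last step uses $\bar\Phi(t)/\phi(t)\le Ce^{\min(t,0)^2/2}$ and $P\{t_{j_0}<-t\}\le\{4\bar\Phi(t)\}^{J/2}$. By symmetry, $Q(0)\le C(\log J)/J$. With $\delta_1=\delta/3$ we have $(1-\delta)(1+\delta_1)^2<1$, so the lemma holds for $d\le\delta_1b$.

Now let $d>\delta_1b$ and $y=(1-\delta_1)(b+d)$. At the cost of a factor two, we count only gaps with $t_k+t_{k+1}\ge0$.

First consider gaps with $t_{k+1}\ge y$. Bound $\min(k,J-k)$ by the number of indices $j>k$. For each $j$, the counted gaps with $k<j$ are disjoint subintervals of $[-t_j,t_j]$. Their total contribution is therefore at most $4E[Z^2;Z\ge y]$. Since $(1-\delta_1)^2>1-\delta$, this is negligible relative to the asserted bound, uniformly in $d$.

A counted gap with $d_k\ge d$ and $t_{k+1}<y$ contains $(t_{k+1}-d,t_{k+1})$, whose midpoint is nonnegative. Its normal probability is thus at least $\pi=\Phi(y)-\Phi(y-d)$. By the law of uniform spacings, such a gap exists with probability at most $J(1-\pi)^J$. There are two cases.

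- If $d\le2b/\delta_1$, then for large $J$ the interval $(y-d,y)$ contains the unit interval ending at $(1-\delta_1)b$. So $\pi\ge J^{\delta_1-1}/3$.
- If $d>2b/\delta_1$, it contains $(-\delta_1d/2,\delta_1d/2)$. So $1-\pi\le e^{-\delta_1^2d^2/8}$.

In both cases $J(1-\pi)^J\le e^{-4(b+d)^2}$ for large $J$, uniformly in $d$. The variable whose mean is $Q(d)$ is at most $(t_J-t_1)^2$, and $E(t_J-t_1)^4\le CJ$. The Cauchy–Schwarz inequality completes the proof. ∎

**Proof of Theorem 4 (ii).** Condition on $t_1<\dots<t_J$, and put

$$\omega_k=(d_k/\kappa)^2\exp\{d_k^2/(8\kappa^2)\}.$$

*One link.* The overlap $m_k=\int\min(p_k,p_{k+1})$ equals $2\bar\Phi(d_k/(2\kappa))$. The function $v=q_k/p_k-1$ has mean zero under $p_k$, and $\int v^2p_k\le1/m_k$. Also $\log(p_{k+1}/p_k)$ has variance $(d_k/\kappa)^2$ under $p_k$, and $z\mapsto\min(1,e^z)$ is 1-Lipschitz. This gives $\int v^2p_k\le(d_k/\kappa)^2/m_k^2$. Using the second bound when $d_k\le\kappa$ and the first otherwise, we get $\int v^2p_k\le C\omega_k$.

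Let $e_i=f_i(x_{ik})+\varepsilon_{ik}-g(t_k)$, and let $\bar e$ and $\bar v$ be the averages of $e_i$ and $v(x_{ik})$. The first half of $D_k$ equals

$$\frac1n\sum_ie_iv(x_{ik})-\bar e\,\bar v .$$

The first term has mean $n^{-1}\sum_i\int f_iq_k-g(t_k)$ and, by (A.1), variance at most $C\omega_k/n$. By (A.1) again, $E\bar e^2\le C/n$ and $E\bar v^2\le C\omega_k/n$. Also $E[\bar e^2\mid X]\le C$. Hence $|E\bar e\bar v|\le C\sqrt{\omega_k}/n$ and $E(\bar e\bar v)^2\le C\omega_k/n$.

The second half of $D_k$ is treated in the same way, and the integrals against $q_k$ cancel. Thus

$$|ED_k-g(t_{k+1})+g(t_k)|\le C\sqrt{\omega_k}/n,\qquad \operatorname{Var}D_k\le C\omega_k/n .$$

*One path.* Suppose $W_j$ is not reset. The $D_k$ are 1-dependent, so $\operatorname{Var}W_j\le Cn^{-1}\sum_{\rm path}\omega_k$. Links with $d_k\le\kappa$ contribute at most $C|t_j-t_{j_0}|/(n\kappa)$ to the bias. There are at most $n$ other links, so the square of their total bias is at most $Cn^{-1}\sum_{\rm path}\omega_k$.

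If $W_j$ is reset, its squared error as an estimate of $g(t_j)-g(t_{j_0})$ is at most

$$4M^2\le4M^2\Big[\frac{(t_j-t_{j_0})^2}{(n\kappa)^2}+\sum_{\rm path}\frac{d_k^2}{\lambda^2}1\{d_k>\lambda\}\Big].$$

*All paths.* Link $k$ belongs to $\min(k,J-k)$ paths. A median is within one standard deviation of the mean, so $J^{-1}\sum_jE(t_j-t_{j_0})^2\le2$. We remove the conditioning and group the links by $l=\lfloor d_k^2/(8\kappa^2)\rfloor$. This gives

$$\frac1J\sum_jE\{W_j-g(t_j)+g(t_{j_0})\}^2\le\frac C{(n\kappa)^2}+\frac{CQ(\lambda)}{\lambda^2}+\frac C{n\kappa^2}\sum_{0\le l\le(1-\delta)\log n}e^lQ(\kappa\sqrt{8l}). \tag{A.3}$$

Since $\kappa^2\ge\tau^2\ge1/\log n$, the first term is $o(1/n)$ and $\lambda\ge1$. By Lemma 1, the second term is at most $Ce^{-(1-2\delta)H(\kappa)}$. Lemma 1 also gives

$$e^lQ(\kappa\sqrt{8l})\le\exp\big\{l-(1-2\delta)(\sqrt{\log J}+2\kappa\sqrt l)^2\big\}\,e^{-4\delta\kappa^2l}.$$

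The expression in braces is a quadratic in $\sqrt l$ with negative slope at zero. It is therefore convex or decreasing, and its maximum over $[0,(1-\delta)\log n]$ is at an endpoint. Summing the geometric factor bounds the third term of (A.3) by

$$\frac C{\delta\tau^4}\Big\{\frac{J^{-1+2\delta}}n+n^{-\delta}e^{-(1-3\delta)H(\kappa)}\Big\}.$$

Here $\tau^{-4}n^{-\delta}\le(\log n)^2n^{-\delta}\to0$. The quantity $\tau^{-4}J^{-1+2\delta}/n$ is $o(1/n)$ if $\tau^{-4}\le\sqrt J$. Otherwise $\kappa\to0$ and $\log n\ge J^{1/4}$, so $H(\kappa)=o(\log n)$. The quantity is then at most $(\log n)^2/n\le e^{-H(\kappa)}$ eventually.

Finally, $\Pi$ removes the constant $g(t_{j_0})$, and $\widehat{\boldsymbol\eta}$ contributes $o(1/n)$ by (4.5). Since $H(\kappa)\to\infty$, constants can be absorbed in the exponent, and (4.6) follows. ∎

The next lemma reduces the first two lower bounds to a normal calculation.

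**Lemma 2.** *Let $\psi=(\psi_1,\dots,\psi_K)^\top$ be bounded, and let $a_0,\dots,a_K$ be i.i.d. $N(0,v)$. Put $\boldsymbol a=(a_1,\dots,a_K)^\top$ and $\alpha=P\{a_0+\boldsymbol a^\top\psi\notin\mathcal F\}$. Let $\bar\psi_j=n^{-1}\sum_i\psi(x_{ij})$ and $\bar\psi=J^{-1}\sum_j\bar\psi_j$. Let $U$ have rows $(\bar\psi_j-\bar\psi)^\top$, and define*

$$B=\sum_{i,j}\{\psi(x_{ij})-\bar\psi_j\}\{\psi(x_{ij})-\bar\psi_j\}^\top,\qquad \Gamma^{-1}=\frac B{\sigma^2}+\frac{1+\|\bar\psi\|^2}vI_K .$$

*Given $X$, let $\zeta\sim N(0,\Gamma)$ and $\boldsymbol Z\sim N(0,I_J)$ be independent. For all estimators, all closed symmetric convex sets $\mathcal C$ and all $z>0$,*

$$\inf P\{\widehat{\boldsymbol\beta}-\boldsymbol\beta\in\mathcal C\}\le P\{\sigma n^{-1/2}\Pi\boldsymbol Z+U\zeta\in\mathcal C\}+\alpha, \tag{A.4}$$

$$\inf P\Big\{\frac1n\sum_i\|\widehat f_i-f_i\|_\phi^2\le z\Big\}\le P\{\zeta^\top\operatorname{Cov}(\psi(x_{11}))\,\zeta\le z\}+\alpha. \tag{A.5}$$

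**Proof.** Use the prior $f_1=\dots=f_n=a_0+\boldsymbol a^\top\psi$ and, independently, $\boldsymbol\beta\sim N(0,\nu\Pi)$. Each infimum is at most the corresponding Bayes probability plus $\alpha$.

Given $X$, the data consist of three parts with independent noise:

$$(w_{ij}),\qquad \bar y=a_0+\boldsymbol a^\top\bar\psi+\text{noise},\qquad \Pi\bar{\boldsymbol y}=\boldsymbol\beta+U\boldsymbol a+\Pi\bar{\boldsymbol\varepsilon}.$$

Given the first two parts, $\boldsymbol a$ is normal and independent of $\Pi\bar{\boldsymbol\varepsilon}$. Its precision is

$$v^{-1}I_K+\sigma^{-2}B+\{v+\sigma^2/(nJ)\}^{-1}\bar\psi\bar\psi^\top\le\Gamma^{-1}.$$

For fixed $X$, conditioning also on the third part changes the covariance of $(\boldsymbol a,\Pi\bar{\boldsymbol\varepsilon})$ by $O(1/\nu)$. As $\nu\to\infty$, the posterior covariances of $\boldsymbol a$ and $\boldsymbol\beta$ thus converge to matrices at least as large as $\Gamma$ and $\sigma^2\Pi/n+U\Gamma U^\top$. Anderson's inequality and the portmanteau theorem give (A.4).

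For (A.5), project $n^{-1}\sum_i\widehat f_i$ onto the span of the centered $\psi_k$ in $L_2(\phi)$, obtaining coefficients $\widehat{\boldsymbol a}$. The loss is at least $(\widehat{\boldsymbol a}-\boldsymbol a)^\top\operatorname{Cov}(\psi(x_{11}))(\widehat{\boldsymbol a}-\boldsymbol a)$, and the same argument applies. ∎

**Proof of Theorem 5.** (i) Take

$$A=\log N_*,\qquad K=\lfloor A/L^2\rfloor,\qquad v=N_*^{-1/2}.$$

Then $\log K\sim L$ and $r^K\ge1-L^{-2}$. Let $\psi_k$ be $h_k$ times a smooth cutoff that equals one on $[-A,A]$, vanishes outside $[-A-1,A+1]$, and has derivatives bounded independently of $A$.

Since $K\log(3A)=o(\log N_*)$, the Hermite bounds show that the $\psi_k$ and their first $\lceil\gamma\rceil$ derivatives are bounded by $N_*^{o(1)}$, uniformly in $k\le K$. Hence $\alpha\to0$ by Markov's inequality. By the same bounds and Cauchy–Schwarz, eventually

$$\|\psi_k-h_k\|_\phi+\|\psi_k'-h_k'\|_\phi\le N_*^{o(1)}e^{-A^2/8}\le1/N_* . \tag{A.6}$$

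Put $\Lambda=\operatorname{diag}(1,\dots,K)$. The Gaussian Poincaré inequality and (A.6) give, uniformly in $\boldsymbol c\in\mathbb R^K$,

$$\boldsymbol c^\top(EB)\boldsymbol c=J(n-1)E\operatorname{Var}\{\boldsymbol c^\top\psi(x_{11})\mid\mu_1\}\le N\|\boldsymbol c^\top\psi'\|_\phi^2\le(1+o(1))N\boldsymbol c^\top\Lambda\boldsymbol c .$$

Each entry of $B/N$ is an average of $J$ i.i.d. terms. The $j$th term is at most $N_*^{o(1)}\sum_iu_{ij}^2/\{(n-1)(1-r)\}$ in absolute value, and $\sum_iu_{ij}^2/(1-r)\sim\chi^2_{n-1}$. Each entry therefore has variance at most $N_*^{o(1)}/J$. There are only $K^2=N_*^{o(1)}$ entries, so $\|B-EB\|=o_P(N)$. Since $(1+\|\bar\psi\|^2)/v=o(N)$, we obtain

$$\Gamma\ge(1-o_P(1))\,\sigma^2N^{-1}\Lambda^{-1}.$$

The vector $(n^{-1}\sum_ih_k(x_{i1}))_{k\le K}$ has diagonal covariance with entries $r^k+(1-r^k)/n$, which tend to one uniformly. By (A.6) and the same entrywise variance argument, $U^\top U/J=I_K+o_P(1)$ in operator norm. Likewise $\operatorname{Cov}(\psi(x_{11}))=I_K+o(1)$.

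By Anderson's inequality, at a cost of $o(1)$ we may replace $\zeta$ in Lemma 2 by

$$\zeta_0\sim N\big(0,(1-\delta/2)\sigma^2N^{-1}\Lambda^{-1}\big).$$

For i.i.d. standard normal $Z_k$, we have $\sum_{k\le K}Z_k^2/k=\log K+O_P(1)$. Thus $\|\zeta_0\|^2=(1-\delta/2+o_P(1))\sigma^2L/N$, which proves (4.8). Furthermore,

$$\|\Pi\boldsymbol Z+\sqrt n\,U\zeta_0/\sigma\|^2=\|\Pi\boldsymbol Z\|^2+(1-\delta/2+o_P(1))L/\tau^2 ,$$

because the cross term is $O_P(\sqrt L/\tau)=o_P(L/\tau^2)$. This proves (4.7).

(ii) Apply Lemma 2 with $K=1$, $\psi=\sin$ and a fixed $v\le1$. Then $\alpha\le4e^{-c/v}$. With probability tending to one, $B\le\sum_{i,j}u_{ij}^2\le2N$, so that

$$\Gamma\ge(2N/\sigma^2+2/v)^{-1}\ge c_1v\sigma^2/n .$$

Here $c_1>0$ depends on the bound for $J(1-r)$ but not on $v$. We may therefore replace $\zeta$ by a normal variable of variance $c_1v\sigma^2/n$. Since $r\to1$, we have $U_1\to\sin\mu_1$ and $\|U\|^2/J\to E\sin^2\mu_1$ in probability.

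For $\mathcal C=\{\boldsymbol b:\sqrt n|b_1|\le\sigma\}$, the upper limit of the right side of (A.4) is at most

$$2E\Phi\{(1+c_1v\sin^2\mu_1)^{-1/2}\}-1+4e^{-c/v}.$$

The expectation has a negative derivative at $v=0$, so the display is below $2\Phi(1)-1$ for small $v$. This contradicts (4.2).

For $\mathcal C=\{\boldsymbol b:n\|\boldsymbol b\|^2/\sigma^2\le J+J^{2/3}\}$, the probability on the right of (A.4) tends to zero, because $n\|U\zeta\|^2$ is of exact order $J$ in probability. Taking $\alpha<1$ contradicts (4.3).

If $N=O(1)$, then $\Gamma$ is bounded below by a positive constant with probability tending to one. Choose $v$ so that $\alpha\le1/4$. For a small enough constant $z>0$, (A.4) with $\mathcal C=\{\boldsymbol b:\|\boldsymbol b\|^2\le zJ\}$ and (A.5) show that each loss exceeds $z$ with worst-case probability at least $1/2-o(1)$.

(iii) For $t\in\mathbb R$, define the disjoint events

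$$E_j=\Big\{\min_ix_{ij}\ge\sqrt r\,(t+1),\ \ \max_{i,\,k\ne j}x_{ik}\le\sqrt r\,t\Big\}.$$

Let $\Psi$ be a fixed smooth function that equals zero on $(-\infty,0]$ and one on $[1/2,\infty)$. For a small constant $c_0>0$, the function $f^*(x)=c_0\{\Psi(x-\sqrt r\,t)-1/J\}$ lies in $\mathcal F$.

Let $\boldsymbol e_j$ be the $j$th unit vector. Given $X\in E_j$, effects $\boldsymbol\beta$ with all curves zero produce the same distribution as effects $\boldsymbol\beta-c_0\Pi\boldsymbol e_j$ with all curves $f^*$. Give the two choices of curves probability $1/2$ each, and give $\boldsymbol\beta$ the $N(0,\Pi)$ prior, with density $\pi$ on the range of $\Pi$. On $E_j$, the conditional Bayes risk is at least

$$\frac{c_0^2\|\Pi\boldsymbol e_j\|^2}{4J}\int\min\{\pi(\boldsymbol\beta),\pi(\boldsymbol\beta-c_0\Pi\boldsymbol e_j)\}\,d\boldsymbol\beta\ge\frac cJ .$$

Summing over $j$ gives $R_\beta\ge cP(E_1)$ for every $t$.

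Put $a=\sqrt{2\log n}$ and $b=\sqrt{2\log J}$. Note that $x_{ij}/\sqrt r=\mu_j+\rho\xi_{ij}$, that $\rho\le1/2$, and that $P\{\max_i\xi_{ij}\le a\}\ge1/2$.

Suppose $n\ge J\ge3$, and take $t=b+\rho a$. The overshoot $Y=(\max_i\xi_{ij}-a)_+$ satisfies $P\{Y>y\}\le e^{-ay}$. Hence

$$P\{\mu_j+\rho Y>b\}\le e^{-b^2}Ee^{b\mu_j}Ee^{b\rho Y}\le\frac1{J(1-\rho b/a)}\le\frac2J .$$

By independence of the genes,

$$P(E_1)\ge\tfrac12(1-2/J)^{J-1}\,\bar\Phi(b+2\rho a+1).$$

This is the first assertion, since $b+2\rho a=\sqrt{2H(\rho)}$.

For fixed $J$, take $t=\rho a-a/J$. Require $\mu_k\le-a/J$ and $\max_i\xi_{ik}\le a$ for all $k\ge2$. Require also $\mu_1\ge a-a/J+1$ and $\min_i\xi_{i1}\ge-a$. These conditions imply $E_1$, so

$$P(E_1)\ge2^{-J}\,\bar\Phi(a/J)^{J-1}\,\bar\Phi(a-a/J+1)=n^{-1+1/J+o(1)}.\qquad∎$$

**Proof of Theorem 1.** Bounded $N$ is covered by Theorem 5 (ii). Let $N\to\infty$ and write $H=H(\rho)$, so that $H\ge\log J\to\infty$.

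*Lower bound.* With known curves the minimax risk is $\sigma^2(1-1/J)/n$. If $(1-r)\log J>1$, then $L/N=o(1/n)$. Otherwise we apply (4.7) with $z_J=(1-\delta)(J+L/\tau^2)$ and arbitrarily small $\delta$. In both cases,

$$R_\beta\ge(1-o(1))\,\sigma^2(1/n+L/N). \tag{A.7}$$

This suffices if $r=0$, so let $r>0$. If $H\ge\log n$, then $R_\beta\ge c/n\ge ce^{-H}$. If $H<\log n$, then $n>J$ and $\rho<1/2$, so Theorem 5 (iii) applies. In both cases $R_\beta\ge e^{-(1+o(1))H}$. Averaging this bound and (A.7) with weights $1/H$ and $1-1/H$ gives the left side of (4.1).

*Upper bound.* For the slope estimator, with $\bar\theta=J^{-1}\sum_j\theta_j$,

$$(\Pi\boldsymbol\theta-\widehat{\boldsymbol\theta}{}^S)_j=(g_0-\widehat g^{(j)})(t_j)+(\eta_j-\widehat\eta_j)-(\bar\theta-c_f), \tag{A.8}$$

and $E(\bar\theta-c_f)^2\le M^2/J$. By (3.1), (4.4) and (4.5), eventually

$$R_\beta\le(1+\delta/2)\,\sigma^2(1/n+L/N)+CL/J . \tag{A.9}$$

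Suppose first that $\tau^2\log n\le\sqrt{\log J}$. If $r\ge1/2$, then $\rho^2\le4\tau^2$ and $H\sim\log J$, so $CL/J\le e^{-(1-\delta)H}$ eventually. If $r<1/2$, then $\log n\le4\sqrt{\log J}$, so $L/J=o(1/n)$. In both cases (A.9) suffices.

Suppose next that $\tau^2\log n>\sqrt{\log J}$. Then $n\to\infty$, and we use the chain estimator with $\delta/20$ in place of $\delta$. If $r\ge1/2$, then $\kappa/\rho\to1$ and $H(\kappa)\sim H$. If $r<1/2$, then eventually $\kappa^2\ge1/3$ and $H(\kappa)\ge\frac43\log n$, so the right side of (4.6) is $o(1/n)$. In both cases (3.1) and (4.6) give the right side of (4.1). ∎

**Proof of Corollaries 1 and 2.** For fixed $r$, $L/N=o(1/n)$. If $r<4/5$, then $H(\rho)\ge4\rho^2\log n$ with $4\rho^2>1$, and (4.1) gives the oracle risk. If $r\ge4/5$, Theorem 5 (iii) provides, for each $J$, an $n\ge J$ with $nR_\beta\ge J$. The rest of Corollary 1 follows from $H(\rho)/\log n\to(2\rho+p^{-1/2})^2$.

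The first claim of Corollary 2 follows from (A.7) and (A.9). Let $n\to\infty$ and $q=J(1-r)$. By that claim and Theorem 5 (ii), $nR_\beta\to\sigma^2$ if and only if $N\to\infty$ and $L/q\to0$. These conditions imply $q\to\infty$ and eventually $N_*\ge n$, so $\log\log n=o(q)$. Conversely, $\log\log n=o(q)$ gives $N\to\infty$ and $L\le\log\log(nq)=o(q)$. ∎

**Proof of Theorem 2.** (i) Necessity is Theorem 5 (ii). If $J(1-r)\to\infty$ and $n=o(J)$, then $n/N_*\to0$. By Theorem 4 (i), (A.8) is uniformly $o_P(n^{-1/2})$, and (3.1) gives (4.2).

(ii) Suppose (4.3) holds. Theorem 5 (ii) gives $N\to\infty$. Assume that $\sqrt J(1-r)/\log\log J$ is bounded along a subsequence. There (4.7) applies with $z_J=J$, and the central limit theorem for $\chi^2_{J-1}$ forces $L/\tau^2=o(\sqrt J)$. Then $N\ge\sqrt J$ eventually, so $L\sim\log\log J$. Since $\tau^2\le1-r$, this contradicts the assumption.

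Conversely, under the stated conditions, (A.8) and Theorem 4 (i) give

$$nE\|\Pi\boldsymbol\theta-\widehat{\boldsymbol\theta}{}^S\|^2\le C(L/\tau^2+nL+J^{1/3})=o(\sqrt J).$$

By the independence in (3.1), the cross term in $n\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|^2$ is $o_P(J^{1/4})$. The pivot thus differs from the $\chi^2_{J-1}$ variable $n\|\Pi\bar{\boldsymbol\varepsilon}\|^2/\sigma^2$ by $o_P(\sqrt J)$, uniformly. This proves (4.3). ∎

**Proof of Theorem 3.** Bounded $N$ is covered by Theorem 5 (ii), and the upper bound is (4.5).

For the lower bound, set $\boldsymbol\beta=0$ and give the curves independent copies of the usual hypercube prior of bumps supported in $[0,1]$. Given $X$, the other arrays carry no information about $f_i$. The classical regression lower bound (Stone (1982)) therefore gives $R_f\ge cJ^{-2\gamma/(2\gamma+1)}$. If $(1-r)\log J>1$, this term dominates $L/N$. Otherwise (4.8) gives $R_f\ge cL/N$.

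Each condition in the final equivalence forces $N$ to be at least of order $J^{2/3}$, and hence $L\sim\log\log J$. The equivalence follows. ∎
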